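# Nowhere dense marginals and Markov controls in stochastic optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every nondecreasing $\Phi\ge0$ with $\Phi(s)=o(s\log s)$ as $s\to\infty$, we construct a one-dimensional weak solution of $dX=b(t,X)dt+dW$ such that $E\int_0^1\Phi(|b(t,X(t))|)dt<\infty$ and the law of $X(t)$ has a nowhere dense support for every $t\in(0,1)$. No such process exists for $\Phi(s)=s\log(1+s)$. We apply this to Mikami's assertion that, in one dimension, every integrable control can be replaced by a Markov control with the same marginal laws of the state and of the control, once the diffusion coefficient is enlarged. For processes with a unit diffusion coefficient, the assertion holds for controls in $L\log L$ and fails in each of the classes above. If an unbounded diffusion coefficient is allowed, it fails even for a control with values $\pm1$. In both examples, restricting to Markov controls strictly increases the value of a stochastic optimal transportation problem with a nonconvex cost and a prescribed flow of marginals.

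## 1 Introduction

A control is called Markov if it is a function of the time and of the present state. When the cost is convex in the control, Jensen's inequality and the superposition principle reduce a stochastic optimal transportation problem (SOTP) to Markov controls (see [7], Proposition 1). T. Mikami proposed a reduction that needs no convexity when the state is one-dimensional (see [6] and [7], section 3). We recall its setting.

Let $u$ be a real progressively measurable process and $W$ a Brownian motion on a filtered probability space, which is not fixed. Let $\sigma:[0,1]\times\mathbb R\to\mathbb R$ be Borel, and let $Y=Y^{u,\sigma}$ satisfy
$$Y(t)=Y(0)+\int_0^tu(s)ds+\int_0^t\sigma(s,Y(s))dW(s),\qquad 0\le t\le1.$$
For $r\ge0$, we write $(u,\sigma)\in\mathcal U_r$ if $|\sigma|\ge r$ and
$$E\int_0^1\Big(\frac{\sigma(t,Y(t))^2}{1+Y(t)^2}+|u(t)|\Big)dt<\infty .$$
Put $b_Y(t,x):=E[u(t)\mid Y(t)=x]$. The subclass $\mathcal U_{r,Mar}$ of Markov controls is defined by $u(t)=b_Y(t,Y(t))$, $dt\,dP$-a.e.

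By Itô's formula, the laws $P_t:=P^{Y(t)}$ solve the following Fokker–Planck equation with $(a,b)=(\sigma^2,b_Y)$:
$$\int f\,dP_t-\int f\,dP_0=\int_0^tds\int\Big(\frac12af''+bf'\Big)dP_s,\qquad f\in C_0^\infty(\mathbb R),\ t\in[0,1].\tag{1.1}$$
The converse is the superposition principle, which we use in the following form.

**Theorem 1 (see [2], Theorem 1.1, and [10]).** *Suppose that probability measures $\{P_t\}_{0\le t\le1}$ and Borel functions $a\ge0$ and $b$ satisfy (1.1), and that $a/(1+x^2)+|b|\in L^1(dtP_t(dx))$. Then $dY=b(t,Y)dt+\sqrt{a(t,Y)}\,dW$ has a weak solution with $P^{Y(t)}=P_t$ for all $t$.*

**Definition 1 (Markov replica).** A pair $(\tilde u,\tilde\sigma)\in\mathcal U_{0,Mar}$ is a Markov replica of $(u,\sigma)\in\mathcal U_0$ if
$$P^{Y^{\tilde u,\tilde\sigma}(t)}=P^{Y^{u,\sigma}(t)},\qquad 0\le t\le1,\tag{1.2}$$
and $P^{\tilde u(t)}=P^{u(t)}$ for a.e. $t$.

A replica preserves every cost $E\int_0^1\{L_1(t,Y(t))+L_2(t,u(t))\}dt$ with Borel $L_1,L_2\ge0$. Theorem 5 in [7] asserts the following, with an explicit formula for the replica.

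**(M)** For $r>0$, every element of $\mathcal U_r$ has a Markov replica in $\mathcal U_{r,Mar}$.

Corollary 3(ii) in [7] deduces that the SOTP with such a cost and a prescribed flow of marginals has the same value over $\mathcal U_r$ and over $\mathcal U_{r,Mar}$. We show that both statements need further assumptions. For $\sigma\equiv1$, we find the sharp integrability condition on $u$ in (M).

In section 2, we show that the marginals determine the drift wherever the density is not a.e. positive in any neighborhood. If these points carry no mass, then Mikami's argument can be localized and gives a replica. This is the case if $\sigma\equiv1$ and $E\int_0^1|u|\log(1+|u|)dt<\infty$.

In section 3, we prove the main result. For any nondecreasing $\Phi(s)=o(s\log s)$, a Brownian motion with a $\Phi$-integrable drift can have marginals with a nowhere dense support at every $t\in(0,1)$. It follows that (M) fails for $\sigma\equiv1$ and $\Phi$-integrable controls, whatever diffusion coefficient the replica is allowed to use.

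The closest earlier example that we know is due to V. I. Bogachev, S. N. Popova and S. V. Shaposhnikov [1]. From Ornstein's non-inequality [8], they obtained stationary solutions in the plane whose drift is integrable with respect to the solution and whose density is not in $W^{1,1}$. Their densities are continuous, and they observe that there is no stationary example on the line. Our example is one-dimensional and time-dependent. Its density has no continuous version on any open interval that it charges, and the integrability of its drift is sharp.

We place the flux of the drift near a Weierstrass graph. The idea of using rough graphs of Hölder exponent $1/2$ for counterexamples in heat conduction comes from the work of R. Kaufman and J.-M. Wu on singular caloric measure (see [5] and also [3]). We combine it with a Calderón–Zygmund stopping time, which keeps the density nonnegative.

In section 4, we show that no bound on $u$ saves (M) in the full class $\mathcal U_r$. There $u=\pm1$, $\sigma$ is unbounded, and the cost is $(u^2-1)^2$.

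Our examples do not affect the results of [7] on convex costs or on Schrödinger's problem. We do not decide its Corollaries 3(i) and 4, in which only endpoint marginals are prescribed.

## 2 Markov controls with a given flow of marginals

In this section, we relate the existence of a replica to the zero set of the density. Let $(u,\sigma)\in\mathcal U_0$, $Y=Y^{u,\sigma}$ and $P_t=P^{Y(t)}$. We use the following assumption.

**(A.0)** There is a Borel function $p$ such that $P_t(dx)=p(t,x)dx$ for a.e. $t$.

Let $O_t$ denote the union of all open intervals on which $p(t,\cdot)>0$ a.e.

**Proposition 1.** *Suppose that (A.0) holds.*

*(i) If $(\tilde u,\tilde\sigma)\in\mathcal U_0$ satisfies (1.2) and $\tilde Y:=Y^{\tilde u,\tilde\sigma}$, then $b_{\tilde Y}=b_Y$ and $\tilde\sigma^2=\sigma^2$, $dtP_t(dx)$-a.e. on $\{(t,x):x\notin O_t\}$.*

*(ii) If $P_t(O_t)=1$ for a.e. $t$, then $(u,\sigma)$ has a Markov replica with $\tilde\sigma^2\ge\sigma^2$.*

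**Remark 1.** Part (ii) is Mikami's argument, applied to each component of $O_t$ separately. In [7], $\tilde b$ is the decreasing rearrangement of the control on the whole line. The added diffusion in formula (3.9) there is $1_{\{p>0\}}h/p$, with $h$ as in (2.2) below. Equation (1.1) is then preserved provided that $h=0$ a.e. on $\{p=0\}$. This holds if $O_t$ is an interval of full mass, but not in general.

**Theorem 2.** *Suppose that $\sigma\equiv1$ and $E\int_0^1|u(t)|\log(1+|u(t)|)dt<\infty$. Then $P_t$ has a locally absolutely continuous density for a.e. $t$. In particular, its support contains an interval for a.e. $t$, and $(u,1)$ has a Markov replica in $\mathcal U_{1,Mar}$.*

Here and below, for $\tau>0$,
$$G(\tau,x):=(2\pi\tau)^{-1/2}e^{-x^2/(2\tau)},\qquad K(\tau,x):=-\partial_xG(\tau,x)=\frac x\tau G(\tau,x).$$
These kernels satisfy
$$G\le C\tau^{-1/2},\quad|K|\le C\min(\tau^{-1},x^{-2}),\quad|\partial_xK|\le C\tau^{-3/2},\quad|\partial_\tau K|\le C\tau^{-2}.\tag{2.1}$$

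**(Proof of Proposition 1).** We prove (i). Put $h:=(\tilde\sigma^2-\sigma^2)p$ and $k:=2(b_{\tilde Y}-b_Y)p$. Subtract the two equations (1.1) and use a countable dense family of test functions. For a.e. $t$, we obtain $\partial_x^2h=\partial_xk$ in distributions, with $k$ and $h/(1+x^2)$ in $L^1(\mathbb R)$.

Hence $h(t,\cdot)$ has a locally absolutely continuous version with $\partial_xh=k+c(t)$. The integrability of $h/(1+x^2)$ forces $c(t)=0$.

If $x\notin O_t$, then every neighborhood of $x$ contains a set of positive measure on which $p$, and hence $h$, vanishes. By continuity, $h=0$ outside $O_t$. Since $\partial_xh=0$ a.e. on $\{h=0\}$, we also have $k=0$ a.e. outside $O_t$.

We prove (ii). Fix $t$ such that $P_t=p(t,x)dx$, $P_t(O_t)=1$ and $E|u(t)|<\infty$. For a component $J$ of $O_t$, condition on $\{Y(t)\in J\}$. Let $E_J$ be the resulting expectation, $F_J$ the distribution function of $Y(t)$, and $Q_J$ the quantile function of $u(t)$. Put
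$$\tilde b(t,x):=Q_J(1-F_J(x)),\qquad x\in J,$$
and put $\tilde b:=0$ elsewhere. The set $\{(t,x):x\in O_t\}$ is a countable union of products of Borel sets and rational intervals. Hence the endpoints of the component containing $x$ are Borel in $(t,x)$, and so is $\tilde b$.

Under $E_J$, the variable $F_J(Y(t))$ is uniform, so $\tilde b(t,Y(t))$ and $u(t)$ have the same law. Summing over $J$, they have the same unconditional law. Moreover, for $x\in J$,
$$E_J[u(t);Y(t)\le x]\le\int_{1-F_J(x)}^1Q_J(v)dv=E_J[\tilde b(t,Y(t));Y(t)\le x].$$
Consider
$$h(t,x):=2\int_{-\infty}^x(\tilde b-b_Y)(t,y)\,p(t,y)dy.\tag{2.2}$$
Each full component contributes zero to this integral. Thus $0\le h\le4E|u(t)|$, and $h=0$ outside $O_t$. In particular, $h=\tilde ap$ a.e., where $\tilde a:=1_{\{p>0\}}h/p$.

Integration by parts shows that $(\sigma^2+\tilde a,\tilde b)$ satisfies (1.1). Since $h/(1+x^2)\in L^1(dtdx)$, Theorem 1 gives the replica. $\Box$

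**(Proof of Theorem 2).** Write $b=b_Y$. By Jensen's inequality, $|b|\log(1+|b|)\in L^1(dtP_t(dx))$. Apply Itô's formula to solutions of the backward heat equation. For a.e. $t$, it shows that $P_t$ has the density
$$p(t,x)=\int G(t,x-y)P_0(dy)+\int_0^tds\int K(t-s,x-y)b(s,y)P_s(dy).\tag{2.3}$$
Both $G$ and $K$ belong to $L^{4/3}((0,1)\times\mathbb R)$, and hence so does $p$.

Put $j:=bp$. Separating the cases $p\le|b|^4$ and $p>|b|^4$, we get
$$|j|\log(1+|j|)\le5p|b|\log(1+|b|)+Cp^{4/3}\in L^1(dtdx).$$

Extend $j$ and $K$ by zero to $\mathbb R^2$. The parabolic singular integral $Tf:=\partial_x(K*f)$ is bounded on $L^2(\mathbb R^2)$ and is of weak type $(1,1)$ (see [4] and [9], Chapter I). Thus, for $f\in L^1\cap L^2$,
$$|\{|Tf|>s\}|\le\frac Cs\iint_{|f|>s}|f|+\frac C{s^2}\iint_{|f|\le s}|f|^2.$$
Integration over $s>1$ gives, for bounded Borel sets $B$,
$$\iint_B|Tf|\le|B|+C\iint|f|\log(e+|f|).$$

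Apply this to $\lambda(j_m-j_n)$, where $j_n:=j1_{\{|j|\le n\}}$. Letting $m,n\to\infty$ and then $\lambda\to\infty$ shows that $Tj_n$ converges in $L^1_{loc}$. Therefore $\partial_x(K*j)\in L^1_{loc}$.

By (2.3), $p(t,\cdot)$ has a locally absolutely continuous version for a.e. $t$. Its positivity set is open, so Proposition 1(ii) applies. $\Box$

## 3 Brownian motion with a drift and nowhere dense marginals

In this section, we show that the integrability in Theorem 2 cannot be lowered. We use the following assumption.

**(A.1)** $\Phi:[0,\infty)\to[0,\infty)$ is nondecreasing, $\Phi(0)=0$, $\Phi(s)\ge s$, and $\Phi(s)/(s\log s)\to0$ as $s\to\infty$.

An example is $\Phi(s)=s\log^\gamma(e+s)$ with $0\le\gamma<1$. The conditions $\Phi(0)=0$ and $\Phi(s)\ge s$ are normalizations, since one can pass to $(s+\Phi(s))1_{\{s>0\}}$.

**Theorem 3.** *Suppose that (A.1) holds and let $\varepsilon>0$. Then there exist a Borel function $b$ and a weak solution of $dX(t)=b(t,X(t))dt+dW(t)$ on $[0,1]$, with marginal densities $p(t,\cdot)$, such that:*

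*(i) $E\int_0^1\Phi(|b(t,X(t))|)dt\le\varepsilon$;*

*(ii) $\|p(t,\cdot)-G(1+t,\cdot)\|_{L^1}\le\varepsilon$ for all $t$, and this norm is zero for $t=0,1$;*

*(iii) the support of $P^{X(t)}$ is nowhere dense for every $t\in(0,1)$.*

**Corollary 1.** *Suppose that (A.1) holds, let $0<\varepsilon\le1/20$, and put $L_2(v):=\Phi(\,||v|-1|\,)$. Then there exists $(u,1)\in\mathcal U_1$ with $E\int_0^1\Phi(|u(t)|)dt<\infty$ such that*
$$E\int_0^1L_2(u(t))dt\le\varepsilon,\qquad E\int_0^1L_2(\tilde u(t))dt>\frac12$$
*for every $(\tilde u,\tilde\sigma)\in\mathcal U_{0,Mar}$ that satisfies (1.2). In particular, $(u,1)$ has no Markov replica.*

**Remark 2.** By Proposition 1(i), the marginals in Theorem 3 determine both coefficients in (1.1), $dtP_t(dx)$-a.e., within the integrability class of Theorem 1.

We work with distribution functions. Put
$$\mathcal H:=\tfrac12\partial_x^2-\partial_t.$$
If $p=\partial_xF$ and $j=\mathcal HF$, then $\partial_tp=\frac12\partial_x^2p-\partial_xj$. Thus the drift is $j/p$, provided that $p\ge0$ and that $j=0$ a.e. on $\{p=0\}$.

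We call $F$ *regular* if $F$ and $\partial_xF$ are locally Lipschitz. All rectangles have nonempty interiors and sides parallel to the axes.

**Definition 2 (Block).** A block is a compactly supported regular function $\phi$ on $\mathbb R^2$ with the following properties:

- $1+\partial_x\phi\ge0$;
- the zero set of $1+\partial_x\phi$ is a finite union of closed rectangles, called *holes*;
- $\mathcal H\phi=0$ a.e. on the holes.

The *shadow* of $\phi$ is the projection of its holes on the time axis. For an integer $N\ge1$, put
$$\mathcal E_N(\phi):=\iint_{\{1+\partial_x\phi>0\}}|\mathcal H\phi|\Big\{N+\log\Big(1+\frac{|\mathcal H\phi|}{1+\partial_x\phi}\Big)\Big\}dtdx.$$

For $0<\rho\le1$, the function $\phi^\rho(t,x):=\rho\phi(t/\rho^2,x/\rho)$ is again a block, and
$$\mathcal E_N(\phi^\rho)\le\rho^2\big(1+N^{-1}\log(1/\rho)\big)\mathcal E_N(\phi).\tag{3.1}$$
A finite sum of blocks supported in rectangles with disjoint interiors is a block, and $\mathcal E_N$ is additive on such sums.

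Here is an elementary block. Let $\alpha$ and $\beta'$ be continuous even functions, linear between consecutive integers and equal to $1$ on $[-1,1]$. Let $\alpha=0$ on $[2,\infty)$, $\beta'(2)=-3/2$, and $\beta'=0$ on $[3,\infty)$. Put
$$\beta(x):=\int_0^x\beta'(y)dy,\qquad\omega(t,x):=-\alpha(t)\beta(x).$$
Then $\omega$ is a block supported in $[-2,2]\times[-3,3]$, with the single hole $[-1,1]^2$. Outside the hole,
$$1+\partial_x\omega\ge\min\{1,\max(|t|,|x|)-1\}.$$
Since $\mathcal H\omega$ is bounded, $\mathcal E_N(\omega)\le CN$.

The main task is to remove the factor $N$ from this bound. In Lemmas 1–3 and their proofs, the positive constants $c$ and $C$ do not depend on $N$.

**Lemma 1.** *There exist a continuous $g:\mathbb R\to[-1,1]$ and $c_0>0$ such that, for all $N\ge1$,*
$$\int_0^1dt\int_0^tK(\tau+2^{-N},g(t)-g(t-\tau))d\tau\le-2c_0N+C.\tag{3.2}$$

**Lemma 2.** *For all large $N$, there is a block $\phi$ supported in $[0,1]\times[-2,2]$ with $|\partial_x\phi|\le C$ and $\mathcal E_N(\phi)\le C$. Its shadow has measure at least $c$ and is a union of closed dyadic intervals of length $4^{-N}$.*

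**Lemma 3.** *For all large $N$, there is a block $\phi_N$ supported in $[-1,2]\times[0,10]$ with $|\partial_x\phi_N|\le C$ and $\mathcal E_N(\phi_N)\le C$, whose shadow contains $[0,1]$.*

**Lemma 4.** *Suppose that (A.1) holds. Let $R=I\times J$ be a bounded open rectangle, let $I'\subset I$ be a compact interval, and let $\varepsilon>0$. Suppose that $F$ is regular and $\partial_xF>0$ near $\overline R$. Then there is a regular $\psi$, vanishing outside a compact set $D\subset R$, such that $\tilde p:=\partial_x(F+\psi)$ and $\tilde j:=\mathcal H(F+\psi)$ satisfy the following.*

*(i) In $R$, $\tilde p\ge0$ and $\{\tilde p=0\}$ is a finite union of closed rectangles, again called holes. Their projections on the time axis cover $I'$, and $\tilde j=0$ a.e. on them.*

*(ii) Each of the following is at most $\varepsilon$:*
$$|D|,\qquad\sup_t\int|\partial_x\psi|dx,\qquad\iint|\mathcal H\psi|,\qquad\iint_{D\cap\{\tilde p>0\}}\Phi(|\tilde j|/\tilde p)\,\tilde p.$$

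We now prove the lemmas, Theorem 3 and Corollary 1. A *cutoff at scale $\rho$* is a smooth $\zeta$ with $0\le\zeta\le1$, $|\partial_x\zeta|\le C/\rho$ and $|\mathcal H\zeta|\le C/\rho^2$. We will use the identity
$$\mathcal H(\zeta e)=\zeta\mathcal He+\partial_x\zeta\,\partial_xe+e\mathcal H\zeta.\tag{3.3}$$

**(Proof of Lemma 1).** Let $g:=\lambda w$, where $\lambda>0$ will be small and
$$w(t):=\sum_{n\ge0}2^{-n/2}\sin(2^{n+1}\pi t).$$
Put $h:=2^{-N}$ and $\Delta(t,\tau):=w(t)-w(t-\tau)$.

In (3.2), we extend the inner integral to $(0,1)$, delete the part $\tau<h$, and replace $\tau+h$ by $\tau$. By (2.1), the three errors are at most $C\int_0^1\log(1/t)dt$, $C$ and $Ch\int_h^1\tau^{-2}d\tau$. All are bounded, so it suffices to estimate
$$A:=\int_h^1d\tau\int_0^1K(\tau,\lambda\Delta(t,\tau))dt.$$

We have
$$\Delta(t,\tau)=\sum_{n\ge0}a_n\cos\big(2^{n+1}\pi(t-\tau/2)\big),\qquad a_n:=2^{1-n/2}\sin(2^n\pi\tau).$$
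Splitting the sum at $2^n\tau=1$ gives $\sum|a_n|\le C\sqrt\tau$. Since $|ze^{-z^2/2}-z+z^3/2|\le|z|^5/8$,
$$\sqrt{2\pi}\,K(\tau,\lambda\Delta)\le\lambda\tau^{-3/2}\Delta-\tfrac12\lambda^3\tau^{-5/2}\Delta^3+C\lambda^5\tau^{-1}.\tag{3.4}$$
The first term has mean zero in $t$. Only the triples of indices $(n,n,n+1)$ and their permutations contribute to the mean of $\Delta^3$. Hence
$$\int_0^1\Delta^3dt=\frac34\sum_{n\ge0}a_n^2a_{n+1}=3\sqrt2\sum_{n\ge0}2^{-3n/2}f(2^n\tau),$$
where
$$f(s):=\sin^2(\pi s)\sin(2\pi s)=\frac1{2\pi}\frac d{ds}\sin^4(\pi s).$$

Let $\nu(s)$ be the number of integers $n\ge0$ with $2^{n-N}\le s\le2^n$. Then $|\nu(s)-N|\le1+|\log_2s|$. Since $|f(s)|\le C\min(s^3,1)$, the substitutions $s=2^n\tau$ give
$$\int_h^1\tau^{-5/2}d\tau\int_0^1\Delta^3dt=3\sqrt2\int_0^\infty\nu(s)s^{-5/2}f(s)ds=3\sqrt2\,\kappa N+O(1).$$
Here, by integration by parts,
$$\kappa:=\int_0^\infty s^{-5/2}f(s)ds=\frac5{4\pi}\int_0^\infty s^{-7/2}\sin^4(\pi s)ds>0.$$
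Now (3.4) yields $A\le(-c\lambda^3+C\lambda^5)N+C$, with constants independent of $\lambda\le1$. Fix $\lambda$ so small that the coefficient of $N$ is negative and $|g|\le1$. $\Box$

**(Proof of Lemma 2).** We place a unit flux near the graph of $g$, spread at time $s$ with variance $\delta(s)$. For a step function $\delta:[0,1)\to[2^{-N},1]$, put
$$U^\delta(t,x):=\int_{[0,1)\cap(-\infty,t)}G(t-s+\delta(s),x-g(s))ds,\qquad V^\delta:=-\partial_xU^\delta.$$
Then $U^\delta$ is regular, and
$$-\mathcal HU^\delta=S^\delta:=1_{[0,1)}(t)\,G(\delta(t),x-g(t)).$$
By (2.1),
$$0\le U^\delta\le C,\qquad|V^\delta|\le CN,\qquad|V^\delta|\le C\ \text{ on }\{|x|\ge2\},\qquad|\partial_tV^\delta|\le\frac C{\min\delta}.\tag{3.5}$$

*Step 1. The stopping rule.* Let $M:=c_0N$, $A_0:=[0,1)$ and $\delta_0:=1$. Suppose that $n<N$, that $A_n$ is a union of half-open dyadic intervals of length $2^{-n}$, and that $\delta_n=2^{-n}$ on $A_n$. Write $V_n:=V^{\delta_n}$. Such an interval $I\subset A_n$, with midpoint $t_I$, is *stopped* if
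$$V_n(t_I,x_I)<-M\quad\text{for some }x_I\in\mathbb R.$$
For large $N$, (3.5) gives $|x_I|\le2$.

Let $A_{n+1}$ be the union of the intervals that are not stopped. Put $\delta_{n+1}:=2^{-n-1}$ on $A_{n+1}$, and $\delta_{n+1}:=\delta_n$ elsewhere. We write $U,V,S$ for the functions associated with $\delta_N$.

By (2.1),
$$|V_{n+1}-V_n|(t,x)\le C2^{-n}\int_{A_{n+1}\cap(-\infty,t)}\frac{ds}{(t-s+2^{-n-1})^2}\le\frac C{1+2^n\operatorname{dist}(t,A_{n+1})}.\tag{3.6}$$
Since the sets $A_n$ decrease, summing a geometric series gives
$$|V-V_n|(t,x)\le C\quad\text{if }\operatorname{dist}(t,A_{n+1})\ge2^{-n-1}.\tag{3.7}$$

We claim that
$$V\ge-M-C\quad\text{on }\mathbb R^2.\tag{3.8}$$
Given $t$, let $n\le N$ be the largest index with $\operatorname{dist}(t,A_n)\le2^{-n}$, and let $n=0$ if there is none. Then $V(t,\cdot)\ge V_n(t,\cdot)-C$. This follows from (3.7) if $n<N$, and is trivial if $n=N$.

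If $n=0$, the claim follows from $|V_0|\le C$. Otherwise, there is an interval $I\subset A_{n-1}$ of length $2^{1-n}$ that was not stopped and satisfies $|t-t_I|\le2^{1-n}$. By (3.6) and the last bound in (3.5),
$$V_n(t,x)\ge V_{n-1}(t_I,x)-C\ge-M-C.$$
This proves (3.8).

*Step 2. A fixed proportion of the times is stopped.* Let $\theta:=|[0,1)\setminus A_N|$ be the total length of the stopped intervals. Let $\overline V$ correspond to $\delta\equiv2^{-N}$. Since $\delta_N=2^{-N}$ on $A_N$,
$$\int_0^1|V-\overline V|(t,g(t))dt\le\int_{[0,1)\setminus A_N}ds\int_s^1\frac{C\,dt}{t-s+2^{-N}}\le C\theta N.$$
The left side of (3.2) is $\int_0^1\overline V(t,g(t))dt$. Together with (3.8), this gives
$$-c_0N-C\le-2c_0N+C+C\theta N.$$
Thus $\theta\ge c$ for large $N$.

*Step 3. Estimates near a stopped point.* For a stopped interval $I$, put $\rho_I:=|I|^{1/2}/4$ and
$$B_I:=\{|t-t_I|\le4\rho_I^2,\ |x-x_I|\le4\rho_I\},\qquad B_I':=\{|t-t_I|\le2\rho_I^2,\ |x-x_I|\le3\rho_I\}.$$
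The boxes $B_I$ are disjoint and lie in $[0,1]\times[-3,3]$.

If $(t,x)\in B_I$ and $0\le s<t$, then
$$t-s+\delta_N(s)\ge\max(t-s,|I|/4).$$
Indeed, $\delta_N(s)=|I|$ for $s\in I$, and $t-s\ge|I|/4$ otherwise. Hence (2.1) gives $|\partial_xV|+S\le C/\rho_I$ and $|\partial_tV|\le C/\rho_I^2$ on $B_I$. It follows that $\partial_tU=S-\frac12\partial_xV$ is also bounded by $C/\rho_I$ there.

By (3.7) and (3.8), $|V(t_I,x_I)+M|\le C$. Consequently, the function
$$e_I(t,x):=-U(t,x)+U(t_I,x_I)+M(x-x_I)$$
satisfies
$$|e_I|\le C\rho_I,\qquad|\partial_xe_I|=|V+M|\le C,\qquad|\mathcal He_I|=S\le C/\rho_I\quad\text{on }B_I.\tag{3.9}$$

*Step 4. The holes.* Fix a smooth $\chi(t,x)=\chi_1(t)\chi_2(x)$ with values in $[0,1]$, supported in $[-1,2]\times[-4,4]$, such that $\chi_1=1$ on $[0,1]$ and $\chi_2=1$ on $[-3,3]$. Let $\zeta_I$ be a cutoff at scale $\rho_I$, supported in $B_I$ and equal to $1$ on $B_I'$. Summing over the stopped intervals, put
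$$\psi:=-\chi U-\sum_I\zeta_Ie_I.$$
This function is supported in $[0,2]\times[-4,4]$. On $B_I'$, it equals $-Mx$ plus a constant.

We have $\iint S=1$ and $\sum_I|I|\le1$, and $\partial_x\chi$ vanishes for $|x|\le3$. Thus (3.3), (3.5), (3.8) and (3.9) give a constant $C_1$, independent of $N$, such that
$$-M-C_1\le\partial_x\psi\le CN,\qquad|\mathcal H\psi|\le C2^{N/2},\qquad\iint|\mathcal H\psi|\le C.\tag{3.10}$$

Let $\Lambda:=M+C_1+1$ and $\eta:=1-M/\Lambda$, so that $0<\eta\le C/N$. Let $\omega_I$ be the translate of $\omega^{\rho_I}$ centered at $(t_I,x_I)$. It is supported in $B_I'$. Put
$$\varphi:=\Lambda^{-1}\psi+\eta\sum_I\omega_I.$$

Outside the boxes $B_I'$, we have $1+\partial_x\varphi\ge1/\Lambda$. By (3.10), this region contributes at most $CN/\Lambda\le C$ to $\mathcal E_N(\varphi)$. On $B_I'$,
$$1+\partial_x\varphi=\eta(1+\partial_x\omega_I),\qquad\mathcal H\varphi=\eta\mathcal H\omega_I.$$
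Since $\log(1/\rho_I)\le CN$, (3.1) shows that this box contributes $\eta\mathcal E_N(\omega_I)\le C|I|$.

Hence $\varphi$ is a block with $|\partial_x\varphi|\le C$ and $\mathcal E_N(\varphi)\le C$. Its shadow is the union of the intervals $\{|t-t_I|\le|I|/16\}$. They have total length $\theta/8$ and endpoints in $2^{-N-3}\mathbb Z$. For $N\ge5$, the rescaled block $\phi(t,x):=\frac12\varphi(4t,2x)$ has the required properties. $\Box$

**(Proof of Lemma 3).** Let $\phi$ and $c<1$ be as in Lemma 2. We define families $\mathcal I_k$ of closed dyadic intervals of length $4^{-kN}$, starting from $\mathcal I_0:=\{[0,1]\}$.

For $k<N$, reserve a space interval $J_k$ of length $4\cdot2^{-kN}$. For each $I\in\mathcal I_k$, place a translate of $\phi^\rho$, with $\rho=2^{-kN}$, in $I\times J_k$. Let $\mathcal I_{k+1}$ consist of the dyadic subintervals of these $I$, of length $4^{-(k+1)N}$, that are not contained in the new shadows. The total length of $\mathcal I_k$ is at most $(1-c)^k$.

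For each $I\in\mathcal I_N$, use a translate of $\omega^\rho$, with $\rho=2^{-N^2}$, centered in time at the midpoint of $I$. Its shadow contains $I$, and its support has time length $4|I|$. Reserve four more space intervals of length $6\cdot2^{-N^2}$, and assign these blocks to them according to the dyadic index of $I$ modulo $4$.

For large $N$, all the reserved intervals fit side by side in $[0,10]$. The rectangles containing the blocks then have disjoint interiors. The sum $\phi_N$ of these blocks is a block whose shadow contains $[0,1]$, and $|\partial_x\phi_N|\le C$. By (3.1),
$$\mathcal E_N(\phi_N)\le C\sum_{k<N}(1+k)(1-c)^k+CN(1+N)(1-c)^N\le C.\qquad\Box$$

**(Proof of Lemma 4).** Here the constants may depend on $F$ and $R$, but not on $N$. Put $\rho:=2^{-N}$, and let $x_*$ be the midpoint of $J$. For the integers $i$ such that $[i\rho^2,(i+1)\rho^2]$ meets $I'$, put
$$t_i:=i\rho^2,\qquad x_i:=x_*+13\rho\,(i\bmod6),$$
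$$D_i:=[t_i-2\rho^2,t_i+3\rho^2]\times[x_i-\rho,x_i+11\rho],$$
$$D_i':=[t_i-\rho^2,t_i+2\rho^2]\times[x_i,x_i+10\rho].$$
There are at most $C\rho^{-2}$ boxes $D_i$. They are disjoint, and their union $D$ lies in $R$ for large $N$.

Let $p_i:=\partial_xF(t_i,x_i)$, so that $c\le p_i\le C$. Put
$$e_i:=F-F(t_i,x_i)-p_i(x-x_i).$$
On $D_i$, regularity gives $|e_i|\le C\rho^2$, $|\partial_xe_i|\le C\rho$ and $|\mathcal He_i|\le C$. Take cutoffs $\zeta_i$ at scale $\rho$, supported in $D_i$ and equal to $1$ on $D_i'$. Define
$$\psi:=\sum_i\big\{-\zeta_ie_i+p_i\,\phi_N^\rho(t-t_i,x-x_i)\big\}.$$

On $D_i\setminus D_i'$, we have $\tilde p=p_i+O(\rho)$, and $|\tilde j|\le C$ by (3.3). On $D_i'$, the pair $(\tilde p,\tilde j)$ is a translate of $p_i(1+\partial_x\phi_N^\rho,\mathcal H\phi_N^\rho)$. This proves (i) for large $N$.

The set $D$ lies in a strip of width $C\rho$, and $|\partial_x\psi|\le C$. So the first two quantities in (ii) are $O(\rho)$.

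By (3.1), $\mathcal E_N(\phi_N^\rho)\le C\rho^2$. Summing over $i$ gives
$$\iint|\mathcal H\psi|\le C\rho+\frac CN,\qquad\iint_{D\cap\{\tilde p>0\}}|\tilde j|\log(1+|\tilde j|/\tilde p)\le C.$$
By (A.1), for each $\theta>0$ there is $C_\theta$ such that $\Phi(s)\le C_\theta+\theta s\log(1+s)$. The last quantity in (ii) is therefore at most $C(C_\theta\rho+\theta)$. Choose $\theta$ small and then $N$ large. $\Box$

**(Proof of Theorem 3).** Let $\{x_k\}_{k\ge1}$ be a sequence in which every rational number occurs infinitely often. Put
$$\Omega_0:=(0,1)\times\mathbb R,\qquad F_0(t,x):=\int_{-\infty}^xG(1+t,y)dy.$$
Then $\mathcal HF_0=0$.

Suppose that $F_{k-1}$ is regular and $\partial_xF_{k-1}>0$ on an open set $\Omega_{k-1}\subset\Omega_0$. Consider the open set
$$T_k:=\{t:(t,x_k)\in\Omega_{k-1}\}.$$
Write each of its components as a locally finite union of consecutive compact intervals, indexed by $\mathbb Z$. Enlarge these slightly to open intervals with closures in $T_k$, so that only neighbors overlap.

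Over these open intervals, erect open rectangles whose space sides are alternately $(x_k,x_k+\ell)$ and $(x_k-\ell,x_k)$, where $\ell$ depends on the rectangle. Enumerate all the rectangles as $R_{k,i}$. Choose their widths less than $1/k$, tending to zero as $i\to\infty$, and so small that $\overline{R_{k,i}}\subset\Omega_{k-1}$. For fixed $k$, they are disjoint and locally finite in $\Omega_{k-1}$.

Apply Lemma 4 to $F_{k-1}$ in each $R_{k,i}$, with the original compact interval as $I'$. Use tolerances $\varepsilon_{k,i}$ with $\sum_{k,i}\varepsilon_{k,i}\le\varepsilon$. We obtain functions $\psi_{k,i}$ and sets $D_{k,i}$. Put
$$F_k:=F_{k-1}+\sum_i\psi_{k,i},\qquad\Omega_k:=\{z\in\Omega_{k-1}:\partial_xF_k(z)>0\}.$$
By local finiteness, $F_k$ is regular on $\Omega_{k-1}$, and $\Omega_k$ is open. The set $\Omega_0\setminus\Omega_k$ is the union of the holes made so far. Later steps do not change anything on these holes.

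Define
$$p:=G(1+t,x)+\sum_{k,i}\partial_x\psi_{k,i},\qquad j:=\sum_{k,i}\mathcal H\psi_{k,i}.$$
The first series converges in $L^1(\mathbb R)$, uniformly in $t$. The second converges in $L^1(dtdx)$. After each step the density is nonnegative, and each added term has integral zero in $x$. Hence every $p(t,\cdot)$ is a probability density, and (ii) holds.

Termwise integration by parts gives
$$\int f(x)\{p(t,x)-p(0,x)\}dx=\int_0^tds\int\Big(\frac12f''p+f'j\Big)dx,\qquad f\in C_0^\infty(\mathbb R).$$

Since $\sum|D_{k,i}|<\infty$, almost every point lies in only finitely many $D_{k,i}$. At a point that lies in none, $j=0$. At almost every other point, $(p,j)$ equals the pair $(\tilde p,\tilde j)$ of the last modification containing that point. Therefore $j=0$ a.e. on $\{p=0\}$, and $b:=1_{\{p>0\}}j/p$ satisfies
$$\iint\Phi(|b|)\,p\,dtdx\le\sum_{k,i}\varepsilon_{k,i}\le\varepsilon.$$
Theorem 1 with $a=1$ now gives $X$, and (i) holds.

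Finally, fix $t\in(0,1)$ and $k\ge1$. If $t\notin T_k$, then $(t,x_k)$ lies in an earlier hole. If $t\in T_k$, then step $k$ makes a hole that meets $\{t\}\times(x_k-1/k,x_k+1/k)$. Thus the sections of the holes at time $t$ have a dense union. Each nonempty section is a nondegenerate interval on which $p(t,\cdot)=0$ a.e. The union of their interiors is a dense open set of $P^{X(t)}$-measure zero, which proves (iii). $\Box$

**(Proof of Corollary 1).** Apply Theorem 3 to $s\mapsto\Phi(2s)$. Let $\xi=\pm1$ be a symmetric sign, independent of $(X,W)$ and known at time zero. Put
$$Y(t):=X(t)+\xi t,\qquad u(t):=b(t,X(t))+\xi.$$
Then $\Phi(|u|)\le\Phi(2|b|)+\Phi(2)$ and $||u|-1|\le|b|$. These inequalities give both bounds for $u$.

For $0<t<1$, the support of $P^{Y(t)}$ is a union of two closed nowhere dense sets, so $O_t=\emptyset$. By Proposition 1(i), every Markov control satisfying (1.2) has the form $\tilde u(t)=b_Y(t,Y^{\tilde u,\tilde\sigma}(t))$.

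By Theorem 3(ii),
$$E\big|E[\xi\mid Y(t)]\big|=\frac12\int|p(t,y-t)-p(t,y+t)|dy\le\varepsilon+t\|\partial_xG(1+t,\cdot)\|_{L^1}\le\varepsilon+\frac{2t}{\sqrt{2\pi}}.$$
Together with Theorem 3(i), this gives
$$E\int_0^1|\tilde u(t)|dt=E\int_0^1|b_Y(t,Y(t))|dt\le2\varepsilon+\frac1{\sqrt{2\pi}}<\frac12.$$
The lower bound follows from $L_2(v)\ge1-|v|$. $\Box$

## 4 Bounded controls with an unbounded diffusion coefficient

In this section, we show that Theorem 2 does not extend to all the diffusion coefficients allowed in $\mathcal U_r$, even for bounded controls.

**Theorem 4.** *For every $r>0$, there exists $(u,\sigma)\in\mathcal U_r$ with $|u|\equiv1$ and $E\int_0^1\sigma(t,Y^{u,\sigma}(t))^2dt<\infty$ such that*
$$\inf\Big\{E\int_0^1(\tilde u(t)^2-1)^2dt\ \Big|\ (\tilde u,\tilde\sigma)\in\mathcal U_{0,Mar}\text{ satisfies (1.2)}\Big\}>0.$$
*Thus the SOTP with these marginals and the cost $(u^2-1)^2$ attains the value zero in $\mathcal U_r$, while its value over Markov controls is positive.*

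**(Proof of Theorem 4).** We treat $r=1/2$. For general $r$, multiply the martingale $X$ below by $2r$ before the change of measure.

*Step 1. A martingale whose density vanishes on many intervals.* Let $\Gamma\subset[0,1]$ be a perfect nowhere dense set of positive measure that contains $0$ and $1$. Let $J_k$ be the components of $[0,1]\setminus\Gamma$, and let $Z_k$ be the closed middle third of $J_k$. Every neighborhood of a point of $\Gamma$ contains some $Z_k$.

Put $w(x):=1/\cosh(\operatorname{dist}(x,[0,1]))$. Then $w'$ is Lipschitz, $|w''|\le w$, and $w=1$ on $[0,1]$.

For $n\ge1$, choose $\zeta_{k,n}\in C_0^\infty(J_k)$ with values in $[0,1]$ and equal to $1$ near $Z_k$. Choose them so that $\zeta_{k,n}=1$ near the support of $\zeta_{k,n+1}$. For $i=(k,n)$, put
$$\beta_i:=2^{-n}\zeta_{k,n},\qquad q:=w-\sum_i\beta_i.$$
Then $0\le q\le w$, $q=1$ on $\Gamma$, and $q=0$ on every $Z_k$. Where $\beta_i''\ne0$, we have $\zeta_{k,n+1}=0$ and hence $q\ge2^{-n-1}$. Thus $|\beta_i''|\le C_iq$ for some constant $C_i$.

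For each $i$, partition $[0,1]$ into finitely many short intervals $I$. Define an absolutely continuous function $\Theta_i$ by
$$\Theta_i(0)=0,\qquad\Theta_i'=0\ \text{ on }\Gamma,\qquad\Theta_i'=\frac{|I|}{|I\setminus\Gamma|}\ge1\ \text{ on }I\setminus\Gamma.$$
Then $\Theta_i(t)=t$ at the partition points. Choose the partitions so fine that
$$\sum_iC_i\sup_t|\Theta_i(t)-t|\le1.$$

Take $\eta\in C_0^\infty(\mathbb R)$ with $\eta''>0$ on $[0,1]$ and $|\eta|,|\eta''|\le w/4$. Put $d(t):=\operatorname{dist}(t,\Gamma)$ and
$$p(t,x):=q+\frac t2w''+\frac12\sum_i(\Theta_i(t)-t)\beta_i''+d(t)\eta'',$$
$$m(t,x):=q+\sum_i\Theta_i'(t)\beta_i+2d'(t)\eta.$$
Since $\int_0^1\Theta_i'dt=1$, we have $m\in L^1(dtdx)$. Moreover,
$$\int_0^tm(s,\cdot)ds=tw+\sum_i(\Theta_i(t)-t)\beta_i+2d(t)\eta.$$
Consequently, in distributions,
$$p(t,\cdot)-p(0,\cdot)=\frac12\partial_x^2\int_0^tm(s,\cdot)ds.\tag{4.1}$$

For a.e. $t\in\Gamma$, we have $d(t)=d'(t)=0$, and therefore
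$$m=q,\qquad q/2\le p\le3q/2.\tag{4.2}$$
For a.e. $t\notin\Gamma$, we have $0<p\le2w$. For these times we also have $m\ge w/2$, because $\Theta_i'\ge1$. Outside $0\le x\le1$, we have $p\ge w/4$ and $m\le3w/2$.

It follows that $m=ap$ a.e. for a finite Borel function $a\ge1/4$ with $a\le6$ outside $0\le x\le1$. Since $\int p(t,x)dx=\int q\,dx$ for all $t$, we may normalize $p$ and $m$ by this constant.

By (4.1) and Theorem 1, there is a weak solution of $dX=\sigma(t,X)dW$, where $\sigma:=\sqrt a\ge1/2$, with these marginal densities. Since $m$ and $x^2q$ are integrable, Doob's inequality gives $E\sup_tX(t)^2<\infty$.

*Step 2. The control.* Let $\xi=\pm1$ be an independent symmetric sign, known at time zero. Define an equivalent probability measure $Q$ by
$$\frac{dQ}{dP}:=\exp\Big(\xi\int_0^1\sigma(t,X(t))^{-1}dW(t)-\frac12\int_0^1\sigma(t,X(t))^{-2}dt\Big).$$
By Girsanov's theorem, $Y:=X$ satisfies $dY=\xi\,dt+\sigma(t,Y)dW'$ under $Q$, for a $Q$-Brownian motion $W'$. We take $u\equiv\xi$.

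Since $\sigma^{-1}$ is bounded, $dQ/dP\in L^2(P)$. Hence $E_Q\sup_t|Y(t)|<\infty$. Itô's formula for $f(x)=\sqrt{1+x^2}$, with localization, gives
$$\frac12E_Q\int_0^1f''(Y(t))\,\sigma(t,Y(t))^2dt\le E_Q\sup_tf(Y(t))+1<\infty.$$
The function $f''$ is positive and is bounded away from zero on $[0,1]$, while $\sigma$ is bounded elsewhere. Thus $E_Q\int_0^1\sigma(t,Y(t))^2dt<\infty$, and $(u,\sigma)\in\mathcal U_{1/2}$.

*Step 3. The lower bound.* Under $Q$, the law of $(\xi,Y(t))$ is equivalent to its law under $P$, which is a product measure. Both signs therefore have positive conditional probability given $Y(t)$. Hence $|b_Y|<1$, $dt\,Q^{Y(t)}(dx)$-a.e.

By (4.2) and the equivalence of $P$ and $Q$, for a.e. $t\in\Gamma$ the measure $Q^{Y(t)}$ charges $\Gamma$ and charges no $Z_k$. In particular, $O_t\cap\Gamma=\emptyset$ for these times. By Proposition 1(i), every Markov control with the marginals of $Y$ has cost at least
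$$\int_\Gamma dt\int_\Gamma\big(1-b_Y(t,x)^2\big)^2Q^{Y(t)}(dx).$$
This number is positive and does not depend on the Markov control. $\Box$

## References

[1] V. I. Bogachev, S. N. Popova, S. V. Shaposhnikov, On $L^1$-estimates for probability solutions to Fokker–Planck–Kolmogorov equations, arXiv:1803.04568.

[2] V. I. Bogachev, M. Röckner, S. V. Shaposhnikov, On the Ambrosio–Figalli–Trevisan superposition principle for probability solutions to Fokker–Planck–Kolmogorov equations, J. Dynam. Differential Equations 33 (2021), 715–739; arXiv:1903.10834.

[3] T. Bousch, Y. Heurteaux, Caloric measure on domains bounded by Weierstrass-type graphs, Ann. Acad. Sci. Fenn. Math. 25 (2000), 501–522.

[4] E. B. Fabes, N. M. Rivière, Singular integrals with mixed homogeneity, Studia Math. 27 (1966), 19–38.

[5] R. Kaufman, J.-M. Wu, Parabolic measure on domains of class Lip $\frac12$, Compositio Math. 65 (1988), 201–207.

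[6] T. Mikami, Markov marginal problems and their applications to Markov optimal control, in: Stochastic Analysis, Control, Optimization and Applications, Birkhäuser, Boston, 1999, 457–476.

[7] T. Mikami, Stochastic optimal transport revisited, SN Partial Differ. Equ. Appl. 2 (2021). Statement numbers refer to the final version of arXiv:2003.11811.

[8] D. Ornstein, A non-inequality for differential operators in the $L_1$ norm, Arch. Rational Mech. Anal. 11 (1962), 40–49.

[9] E. M. Stein, Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals, Princeton University Press, 1993.

[10] D. Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients, Electron. J. Probab. 21 (2016), no. 22.
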